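\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\vp}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The cost of boundary controllability of the mushy region
in the two-phase Stefan problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the two-phase Stefan problem in enthalpy form, without
regularization, on a bounded Lipschitz domain $\Omega\subset\rr^d$, $d\ge1$,
with a heat flux controller on the whole boundary. From any $L^2$ initial
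state and in any time $T>0$, all of $\Omega$ can be brought into the mushy
region $\{-\mu\le y\le\rho+\mu\}$, $0<\mu\le\frac12$, by a controller of
$L^2$ norm at most $\exp(C(\log\frac1\mu)^{1/4})$. If the initial temperature
does not vanish almost everywhere on the target set, then $\mu=0$ cannot be
achieved and the cost tends to infinity as $\mu\to0$. If, in addition, $d=1$
and the initial temperature is continuous, there is a lower bound of the same
form, so the exponent $\frac14$ is optimal. The controller generates an
oscillating wave which retreats and leaves thin alternating layers of solid
and liquid behind it.
\end{abstract}

\section{Introduction}\label{s1}

Let a material which melts at temperature zero occupy a bounded Lipschitz
domain $\Omega\subset\rr^d$, $d\ge1$, and receive a heat flux $u$ through
$\Gamma=\partial\Omega$. Its enthalpy $y=y^u$ and its temperature
$\theta=\beta(y)$ obey the two-phase Stefan problem
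\begin{equation}\label{e1.1}
\begin{array}{ll}
y_t-\Delta\beta(y)=0&\mbox{in }\mathcal Q=(0,T)\times\Omega,\\[1mm]
\partial_\nu\beta(y)=u&\mbox{on }\Sigma=(0,T)\times\Gamma,\\[1mm]
y(0)=y_0&\mbox{in }\Omega,
\end{array}
\end{equation}
where $\beta(r)=k_2(r-\rho)^+-k_1r^-$. The conductivities $k_1,k_2$ and the
latent heat $\rho$ are arbitrary positive constants. For $\mu\ge0$, the
{\it mushy region} is
\begin{equation}\label{e1.2}
\sigma^u_t(\mu)=\{x\in\Omega;\ -\mu\le y^u(t,x)\le\rho+\mu\}.
\end{equation}
In particular, $\sigma^u_t(0)$ is the set on which the temperature is zero.
The following problem comes from Barbu \cite{Ba}.
\begin{quote}\it
For a measurable set $\Omega^*\subset\Omega$, find $u\in L^2(\Sigma)$ for
which $\sigma^u_T(\mu)$ covers $\Omega^*$.
\end{quote}
The main theorem of \cite{Ba} solves it for $d\le3$ and for a modified
equation, in which $\beta'(y)$ is replaced by a space-time average, at a scale
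$\lambda$, of a function bounded below by $\lambda^\alpha$. The width $\mu$
attached to that model is of order $\lambda^{1/4}$. The bound stated there for
the controller is of order $\lambda^{-\alpha}$, a negative power of $\mu$, and
the limit $\lambda\to0$ is not taken.

The other control results known to us concern a single interface. In dimension
one we mention the stabilization theorem of \cite{KK}, the local
controllability to trajectories of the one-phase problem \cite{BFS}, and the
local null controllability with a distributed controller in each phase
\cite{AFLS}. In the last work the controlled temperature is not required to
keep the sign of its phase, and it is also shown that one controller does not
suffice as long as the interface stays in the interior. A linearized
two-dimensional problem with surface tension is treated in \cite{GM}.

We work here with equation \eqref{e1.1} itself and ask how the least norm
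$N(\mu)$ of a successful controller depends on $\mu$. Theorem \ref{t4.1} gives
the following answer.
\begin{quote}\it
For all $d$, $T$, $\Omega^*$ and $y_0\in L^2(\Omega)$, one has
$N(\mu)\le\exp(C(\log\frac1\mu)^{1/4})$ for $0<\mu\le\frac12$. If
$\beta(y_0)$ does not vanish a.e.\ on $\Omega^*$, the problem has no solution
for $\mu=0$ and $N(\mu)\to\infty$. If, moreover, $d=1$ and $\beta(y_0)$ is
continuous, then $N(\mu)\ge\exp(c(\log\frac1\mu)^{1/4})$ for small $\mu$.
\end{quote}
Thus the conclusion of \cite{Ba} holds without modifying the equation, in
every dimension, and at a cost smaller than any negative power of $\mu$. For
$d\ge2$ we do not prove that the exponent $\frac14$ is optimal.

The control strategy resembles demagnetization by an alternating field. A
thermal wave of frequency $K^2$ can cross $\Omega$ if its amplitude is
$e^{CK}$. If the amplitude is then lowered at the right rate, the wave retreats
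at a fixed speed, and each period leaves a solid and a liquid layer of
thickness about $K^{-2}$. The temperature vanishes between these layers and
therefore decays like $e^{-cK^4t}$. This wave is constructed in Section
\ref{s3}. In Section \ref{s4} we steer the system close to it while its
amplitude is still so large that the latent heat is negligible. The use of a
large auxiliary trajectory is in the spirit of Coron's return method \cite{Co},
applied to slow diffusion in \cite{CDDM}. The negative results rest on the
properties of weak solutions proved in Section \ref{s2}, and the lower bound is
obtained in Section \ref{s5}.

\bigskip\noindent{\bf Notations.} We set $k_*=\min\{k_1,k_2\}$,
$k^*=\max\{k_1,k_2\}$, $r^\pm=\max\{\pm r,0\}$ and $\theta_0=\beta(y_0)$. The
$L^p$ norm in the space variable is $|\cdot|_p$, and $|S|$ is the Lebesgue
measure of $S$. Inclusions involving $\sigma^u_t(\mu)$ are meant up to null
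sets. The positive constants $c,C$ may change from line to line. They may
depend on $\Omega,\Omega^*,T,k_1,k_2,\rho,y_0$, but not on $u$, $\mu$ or the
parameters $K,\vp$ introduced below.

\section{The two-phase system and its zero-temperature set}\label{s2}

\begin{definition}\label{d2.1}
A weak solution to \eqref{e1.1} is a function
$y\in L^\infty(0,T;L^2(\Omega))\cap W^{1,2}([0,T];(H^1(\Omega))')$ such that
$y(0)=y_0$, $\theta=\beta(y)\in L^2(0,T;H^1(\Omega))$ and, for a.e.\ $t$,
$$\frac d{dt}\int_\Omega y\psi\,dx+\int_\Omega\nabla\theta\cdot\nabla\psi\,dx
=\int_\Gamma u\psi\,dS,\qquad\forall\psi\in H^1(\Omega).$$
\end{definition}

For $y_0\in L^2(\Omega)$ and $u\in L^2(\Sigma)$ there is exactly one weak
solution (see \cite{Ba93,Li}). It is weakly continuous in $L^2(\Omega)$, and its
norms in the above spaces are at most $C(1+\|u\|_{L^2(\Sigma)})$. We extend it
beyond $T$ by taking $u=0$. For $0<\vp<1$, let
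\begin{equation}\label{e2.1}
H(r)=k_2r^+-k_1r^-,\qquad
F(r)=(1-\vp)\beta\big(r+\tfrac\rho2\big)+\vp H(r).
\end{equation}
If $\beta(y)$ is replaced by $F(y-\frac\rho2)$, the problem is uniformly
parabolic. As $\vp\to0$, its solutions converge to $y$, weakly in
$L^2(\Omega)$ for each $t$, and the temperatures converge in
$L^2(\mathcal Q)$. We shall use the following standard facts.

\begin{itemize}
\item[(P1)] Solutions with the same flux and ordered initial data remain
ordered. If $u=0$, then $y(t)\in L^\infty(\Omega)$ for $t>0$. If $u_n\to u$
weakly in $L^2(\Sigma)$, then $y^{u_n}(t)\to y^u(t)$ weakly in $L^2(\Omega)$.

\item[(P2)] (Kato's inequality.) For $a\in\{0,\rho\}$, $0\le s\le t$ and smooth
$\psi(t,x)\ge0$ with compact support in $x$,
\begin{equation}\label{e2.2}
\Big[\int_\Omega(y-a)^\pm\psi\,dx\Big]_s^t\le
\int_s^t\!\!\int_\Omega\big((y-a)^\pm\psi_t+\theta^\pm\Delta\psi\big).
\end{equation}
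In particular, $\theta^+$ and $\theta^-$ are subsolutions of heat equations.
Hence $|\theta|\le C(1+\|u\|_{L^2(\Sigma)})$ on each compact subset of
$(0,T]\times\Omega$. This holds up to $t=0$ inside any open set on which $y_0$
is bounded.

\item[(P3)] The temperature is continuous on $(0,T]\times\Omega$
\cite{CE,DB}. By weak continuity and monotonicity,
$\theta(t,\cdot)=\beta(y(t))$ a.e.\ for {\it every} $t>0$.
\end{itemize}

The substitution $y\to\rho-y$ exchanges the phases, so each statement below
has a counterpart with the opposite sign.

The first lemma says that freezing needs a definite amount of negative
temperature. Its last step is Caffarelli's nondegeneracy argument for the
obstacle problem \cite{Ca}.

\begin{lemma}\label{l2.2}
Let $0\le s<t\le T$, let $B\Subset\Omega$ be a ball, and let $\theta$ be
bounded on $(s,t]\times B$. Let $\eta:[s,t]\times\overline B\to[0,1]$ be
smooth and, near each point where $\theta\le0$, identically $0$ or identically
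$1$. Assume that $\eta(s)(\rho-y(s))^+=0$ a.e.\ in $B$, and set
$U(x)=\int_s^t\eta\theta^-dt'$. Then $U$ is continuous and subharmonic in $B$.
Moreover:
\begin{itemize}
\item[\rm(a)] if $U=0$ on an open set $O$, then $y\ge\rho$ a.e.\ in
$((s,t)\times O)\cap\{\eta>0\}$;
\item[\rm(b)] if $x_0\in\overline{\{U>0\}}$ and $B_r(x_0)\Subset B$, then
$\sup_{B_r(x_0)}U\ge\rho r^2/(2d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Continuity follows from (P3). Let $\chi=\min\{y^+,\rho\}$, so that
$(\rho-y)^+-y^-=\rho-\chi$. Fix $t_1\in(s,t]$. We apply \eqref{e2.2}, with the
test function $\eta(t',x)\psi(x)$, to $(\rho-y)^+$ on $[s,t_1]$ and to $y^-$ on
$[t_1,t]$. The derivatives of $\eta$ vanish outside $\{\theta>0\}$ and so do
not contribute. Adding the two inequalities gives
$$\Delta U\ge\eta(t_1)(\rho-\chi(t_1))\ge0\quad\mbox{in }\mathcal D'(B).$$
This proves subharmonicity and (a). If $U(x)>0$, there is $t_1$ such that
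$\theta(t_1)<0$ and $\eta(t_1)=1$ near $x$. Hence $\Delta U\ge\rho$ in
$\{U>0\}$. If $U(x_0)>0$, then (b) follows from the maximum principle for
$U-\rho|x-x_0|^2/(2d)$ in $B_r(x_0)\cap\{U>0\}$. The general case follows by
continuity.
\end{proof}

It is known that the set $\{0<y<\rho\}$ does not increase in time; see
\cite{GZ}, and \cite{PV} for recent work on this set. We need the same
property for the larger set $\{0\le y\le\rho\}$, which includes pure liquid
and pure solid at zero temperature.

\begin{proposition}\label{p2.3}
For all $y_0\in L^2(\Omega)$, $u\in L^2(\Sigma)$ and $0\le s<t\le T$, one has
$\sigma^u_t(0)\subset\sigma^u_s(0)$.
\end{proposition}

\begin{proof}
By weak continuity at time $0$, we may assume $s>0$. By \eqref{e2.2},
$$\chi_t=\big(\Delta\theta^--\partial_t(\rho-y)^+\big)
-\big(\Delta\theta^--\partial_ty^-\big)$$
is a difference of nonnegative distributions, hence a Radon measure. Thus, for
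a.e.\ $x$, the function $\chi(\cdot,x)$ has finite essential variation on a
neighbourhood of $[s,t]$. Since $\chi=\rho$ on $\{\theta>0\}$ and $\chi=0$ on
$\{\theta<0\}$, the continuous function $\theta(\cdot,x)$ changes sign only
finitely often on $[s,t]$, for a.e.\ $x$.

Take such an $x$ with $\theta(s,x)\ne0$. There is a rational $s'\in(s,t)$ such
that $\theta(s',x)\ne0$ and $\theta(\cdot,x)$ does not take the opposite sign on
$[s',t]$. Say $\theta(s',x)>0$. Then $U=\int_{s'}^t\theta^-dt'$ vanishes at $x$.
After discarding a null set for each $s'$, we may assume that $x$ is a density
point of $\{U=0\}$. Lemma \ref{l2.2} applies with $\eta=1$ in a small ball
around $x$, and subharmonicity gives
$$\sup_{B_{r/2}(x)}U\le2^d\,\frac{|B_r(x)\cap\{U>0\}|}{|B_r(x)|}\,
\sup_{B_r(x)}U.$$
The fraction tends to zero with $r$, so by iteration
$\sup_{B_r(x)}U=o(r^2)$. By (b), $U$ vanishes near $x$. By (a), $\theta$ is a
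nonnegative solution of $\theta_t=k_2\Delta\theta$ near $x$ during $(s',t)$.
The strong maximum principle yields $\theta(t,x)>0$.
\end{proof}

In one space dimension we also use a classical consequence of the maximum
principle, which underlies Sturm's theory of sign changes (cf.\ \cite{Ma}).

\begin{lemma}\label{l2.4}
Let $\vf$ be continuous on a rectangle $[s,t]\times[x',x'']$ and let $A\ge0$.
Assume that in $\{\vf>A\}$, off the bottom and the lateral sides, $\vf$ is a
classical solution of $\vf_t=(a\vf_x)_x$ with smooth $a>0$. Then each point of
the top side where $\vf>A$ is the starting point of a continuous graph
$x=\gamma(t')$, contained in $\{\vf>A\}$, which runs backward in time until it
meets the bottom or a lateral side. If $\vf$ is a classical solution up to the
lateral sides, with $\vf_x=0$ there, the graph can be taken to reach the
bottom.
\end{lemma}

\begin{proof}
Let $D$ be the set of points that such graphs can reach from the given point.
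If $\vf>A$ at a point of $\overline D$, then $D$ contains all nearby points of
the rectangle with strictly smaller time. For small $\kappa>0$, the maximum of
$\vf-\kappa t'$ on $\overline D$ is attained at a point where $\vf>A$. If this
point were off the bottom and the lateral sides, we would have
$\vf_t\ge\kappa$, $\vf_x=0$ and $\vf_{xx}\le0$ there, which is impossible. Under
the Neumann condition the lateral sides are excluded in the same way. A short
segment from a nearby point of $D$ completes the graph.
\end{proof}

\section{The layering wave}\label{s3}

We work with the function $F$ from \eqref{e2.1} and keep all estimates uniform
in $\vp$. We have
\begin{equation}\label{e3.1}
\begin{gathered}
\vp k_*\le F'\le k^*,\qquad|F-H|\le C,\qquad
|r|\le\tfrac\rho2+k_*^{-1}|F(r)|,\\
F'(r)\ge k_*\ \mbox{ for }|r|>\tfrac\rho2,\qquad
|F(r)|\le C\vp\ \mbox{ for }|r|\le\tfrac\rho2.
\end{gathered}
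\end{equation}
Let $j(r)=\int_0^rF$ and $q(r)=\frac12rH^{-1}(r)$. Then
\begin{equation}\label{e3.2}
|j(r)-q(F(r))|\le C\vp,\quad rF(r)\ge2q(F(r)),\quad
q(r)\le2q(r')+C|r-r'|^2.
\end{equation}
Indeed, $j$ and $q\circ F$ are $O(\vp)$ on $[-\frac\rho2,\frac\rho2]$ and have
the same derivative outside it. The other two inequalities hold because
$|F|\le|H|$ and $\sqrt q$ is Lipschitz.

If $v_t=(F(v_x))_x$, then $y=\frac\rho2+v_x$ solves the regularized Stefan
equation. In a frame moving with speed $b$, the equation for $v$ becomes
\begin{equation}\label{e3.3}
W_t-bW_\xi=(F(W_\xi))_\xi.
\end{equation}
For a function which is periodic in $t$, we denote by $\av\cdot$ its mean over
a period.

\begin{proposition}\label{p3.1}
Fix $b>0$ and $R>2$. For all large $K$ and all $0<\vp\le e^{-K}$, equation
\eqref{e3.3} has a solution $W$ on $\rr\times(-R,R)$ which is periodic in $t$,
with a period $\omega\in[cK^{-2},CK^{-2}]$, and satisfies
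\begin{gather}
\sup_t|W(t)|_2^2+\av{|W_\xi|_2^2}\le e^{CK},\label{e3.4}\\
\av{\big|\{\xi\in(1,R);\ |W_\xi|\le2\rho\}\big|}\le Ce^{-cK},\label{e3.5}\\
\sup_t\big\|\big(|W(t)-m_0|-\tfrac{\rho\delta}2\big)^+\big\|_{L^2(-R,-1)}
\le Ce^{-cK}.\label{e3.6}
\end{gather}
Here $\delta=b\omega$, $m_0$ is a real number, and $c,C$ may depend on $b,R$.
\end{proposition}

By \eqref{e3.5}, the wave is far from the degenerate range on most of
$\{\xi>1\}$. Estimate \eqref{e3.6} expresses that on $\{\xi<-1\}$ the two
phases are mixed at the scale $\delta$.

\begin{proof}
$1^\circ$. {\it An explicit wave without latent heat.} For
$\Lambda>1/(4k_*)$, let $\phi\in C^1(\rr)$ solve
$$\phi''=(H^{-1}(\phi))'-\Lambda H^{-1}(\phi),\qquad\phi(0)=0,\quad\phi'(0)=1.$$
Its graph consists of arches of alternating sign. Each arch is a translated
multiple of $e^{\zeta/(2k_i)}\sin(\pi\zeta/l_i)$, where
$l_i=2\pi k_i(4k_i\Lambda-1)^{-1/2}$, with $i=2$ for positive arches and $i=1$
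for negative ones. Therefore
$$\phi(\zeta)=e^{\alpha\zeta}p(\zeta),\qquad
\alpha=\frac1{l_1+l_2}\Big(\frac{l_1}{2k_1}+\frac{l_2}{2k_2}\Big),$$
where $p$ has period $l_1+l_2$ and only simple zeros. The ratio
$\Lambda/\alpha$ tends to $\frac12$ as $\Lambda\downarrow1/(4k_*)$, and to
$\infty$ as $\Lambda\to\infty$. So, for $K\ge b$, we can choose $\Lambda$ in a
fixed compact subset of $(1/(4k_*),\infty)$ with $\Lambda/\alpha=1+b/K$. Set
$$\Theta^0=e^{\alpha K\xi}p\big(K\xi+K(K+b)t\big),\qquad E^0=H^{-1}(\Theta^0),
\qquad W^0=\int_{-\infty}^\xi E^0.$$
Since $\Theta^0=e^{-K^2\Lambda t}\phi(K\xi+K(K+b)t)$, we have
$W^0_t-bW^0_\xi=\Theta^0_\xi$. These functions have the period
$\omega=(l_1+l_2)/(K(K+b))$ in $t$.

\medskip\noindent$2^\circ$. {\it The correction.} Let
$X=\{\psi\in H^1(-R,R);\ \psi(R)=0\}$. We seek $W=W^0+Z$, where $Z$ is
$\omega$-periodic with values in $X$ and, for all $\psi\in X$,
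$$\frac d{dt}\int Z\psi+\int\big(F(E^0+Z_\xi)-\Theta^0\big)\psi_\xi
-b\int Z_\xi\psi=\Theta^0(t,-R)\psi(-R).$$
This is \eqref{e3.3} with $F(W_\xi)=0$ at $\xi=-R$. Since
$-b\int\psi_\xi\psi=\frac b2\psi(-R)^2\ge0$, the spatial operator is Lipschitz
and strongly monotone from $X$ to $X'$. So the Cauchy problem is well posed
\cite{Li} and the period map is a strict contraction of $L^2(-R,R)$. Its fixed
point gives $Z$.

The operator is also Lipschitz in $t$, and difference quotients in $t$ give
$Z_t\in L^2(0,\omega;X)$. Set $E=W_\xi$ and $\Theta=F(E)$. From
$\Theta_\xi=W_t-bE$ it follows that $E_t,E_\xi$ and $\Theta_{\xi\xi}$ are square
integrable for fixed $\vp$. This justifies the computations below.

By \eqref{e3.1}, $(F(E^0+r)-H(E^0))r\ge k_*r^2-C|r|$. Taking $\psi=Z$, we get
$\frac d{dt}|Z|_2^2+k_*|Z_\xi|_2^2\le C$, and hence
\begin{equation}\label{e3.7}
\sup_t|Z(t)|_2^2+\av{|Z_\xi|_2^2}\le C.
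\end{equation}
This implies \eqref{e3.4}. If $\xi>1$ and $|E|\le2\rho$, then either
$|Z_\xi|>e^{\alpha K/2}$ or $|p(K\xi+K(K+b)t)|\le Ce^{-\alpha K/2}$. So
\eqref{e3.5} follows from \eqref{e3.7} and the simplicity of the zeros of $p$.

\medskip\noindent$3^\circ$. {\it Decay to the left.} We prove an energy decay
estimate of Saint-Venant type (cf.\ \cite{To}) for
$\mathcal E(s)=\av{\int_{-R}^s\Theta_\xi^2}$. By periodicity,
\begin{equation}\label{e3.8}
\av{\Theta_\xi+bE}=\av{W_t}=0.
\end{equation}
Let $\zeta(\xi)$ be smooth and zero near $R$. Multiply
$E_t=(\Theta_\xi+bE)_\xi$ by $\Theta\zeta$, integrate and average. Using
$E=\Theta=0$ at $\xi=-R$ and \eqref{e3.8}, we obtain for every constant $m$
\begin{equation}\label{e3.9}
\av{\int\Theta_\xi^2\zeta}=
-\av{\int\big[(\Theta-m)\Theta_\xi+b(j(E)-mE)\big]\zeta'}.
\end{equation}
First take $m=0$ and let $\zeta$ be the square of a cutoff function which is
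$1$ for $\xi\le-\frac12$ and $0$ for $\xi\ge0$. Since $|E^0|\le C$ for
$\xi\le0$, estimate \eqref{e3.7} gives $\mathcal E(-\frac12)\le C$.

Now let $S=(s,s+\frac3K)\subset(-1,-\frac12)$ and
$D=\mathcal E(s+\frac3K)-\mathcal E(s)$. Take a smooth $w\ge0$, supported in
the middle third of $S$, with $\int w=1$, $w\le CK$ and $|w'|\le CK^2$. Set
$$\zeta(\xi)=\int_\xi^\infty w,\qquad E_0=\av{\int Ew},\qquad m=F(E_0).$$
By continuity, $E_0=\int E(t_0)w$ for some $t_0$. For $t\in[t_0,t_0+\omega]$,
let
$$\widetilde E(t)=\int E(t,\xi)\,w(\xi+b(t-t_0))\,d\xi.$$
The shifted weight is supported in $S$ because $\delta\le1/K$ for large $K$.
The equation gives $\widetilde E'=-\int\Theta_\xi\,w'(\xi+b(t-t_0))$. Hence
$$|\widetilde E(t)-E_0|\le C\omega K^2(D/K)^{1/2}\le C(D/K)^{1/2}.$$
Moreover, $F(\widetilde E(t))$ is one of the values of $\Theta(t,\cdot)$ on
$S$, and the squared oscillation of $\Theta(t,\cdot)$ on $S$ is at most
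$\frac3K\int_S\Theta_\xi^2$. Therefore
$$\av{\sup_S|\Theta-m|^2}\le CD/K.$$
So the first term on the right of \eqref{e3.9} is at most $CD$. For the second,
\eqref{e3.2} gives
$$\av{\int(j(E)-mE)w}\le\av{\int q(\Theta)w}-2q(m)+C\vp\le CD/K+C\vp.$$
Thus $\mathcal E(s)\le C(D+\vp)$, which implies
$\mathcal E(s)\le\frac C{C+1}\mathcal E(s+\frac3K)+\vp$. Iterating
$\lfloor K/6\rfloor$ times, we get $\mathcal E(-1)\le Ce^{-cK}$. Since
$\Theta(t,-R)=0$, it follows that
\begin{equation}\label{e3.10}
\av{\int_{-R}^{-1}(\Theta^2+\Theta_\xi^2)}\le Ce^{-cK}.
\end{equation}

By \eqref{e3.8}, $\av W+b^{-1}\av\Theta$ is a constant $m_0$. Also
$W_t=bE+\Theta_\xi$, so \eqref{e3.1} gives
$$|W-m_0|\le\omega\av{|W_t|}+b^{-1}\av{|\Theta|}
\le\tfrac{\rho\delta}2+C\av{|\Theta|+|\Theta_\xi|}.$$
Together with \eqref{e3.10}, this proves \eqref{e3.6}.
\end{proof}

\section{The controllability result}\label{s4}

Given $T>0$, $y_0\in L^2(\Omega)$ and a measurable set
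$\Omega^*\subset\Omega$, let
$$N(\mu)=\inf\{\|u\|_{L^2(\Sigma)};\ \Omega^*\subset\sigma^u_T(\mu)\}.$$

\begin{theorem}\label{t4.1}
Let $\Omega\subset\rr^d$, $d\ge1$, be a bounded Lipschitz domain.
\begin{itemize}
\item[\rm(i)] For every $\mu\in(0,\frac12]$ there is $u\in L^2(\Sigma)$ such
that $\sigma^u_T(\mu)=\Omega$ and
$$\|u\|_{L^2(\Sigma)}\le\exp\big(C(\log\tfrac1\mu)^{1/4}\big).$$
\item[\rm(ii)] If $\theta_0$ does not vanish a.e.\ on $\Omega^*$, then no
$u\in L^2(\Sigma)$ gives $\Omega^*\subset\sigma^u_T(0)$, and $N(\mu)\to\infty$
as $\mu\to0$.
\item[\rm(iii)] Let $d=1$. Assume that $\theta_0$ or $-\theta_0$ lies between
two positive constants on an open interval $J_0\subset\Omega$ with
$|J_0\cap\Omega^*|>0$. Then, for all small $\mu>0$,
$$N(\mu)\ge\exp\big(c(\log\tfrac1\mu)^{1/4}\big).$$
\end{itemize}
\end{theorem}

If $d=1$ and $\theta_0$ is continuous, the hypothesis of (iii) is equivalent
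to that of (ii). Taking $\Omega^*=\Omega$, we obtain the best accuracy
available for a given budget.

\begin{corollary}\label{c4.2}
Let $d=1$ and let $\theta_0$ be continuous and not identically zero. Then, for
all large $M$,
$$e^{-C(\log M)^4}\le\inf_{\|u\|_{L^2(\Sigma)}\le M}|\beta(y^u(T))|_\infty
\le e^{-c(\log M)^4}.$$
\end{corollary}

\noindent{\bf Proof of Theorem \ref{t4.1}.} The first assertion of (ii) is
contained in Proposition \ref{p2.3}. If $N(\mu_n)$ were bounded along a
sequence $\mu_n\to0$, then by (P1) a weak limit $u$ of the corresponding
controllers would satisfy $\Omega^*\subset\sigma^u_T(0)$. This proves (ii).
Part (iii) is proved in Section \ref{s5}.

For (i), let $\tau=T/4$. After a translation, we may fix $\ell$ such that
$2\le x_1\le\ell-3$ on $\overline\Omega$. We set $I=(0,\ell)$ and
$I'=(1,\ell-1)$. We need two lemmas, the first of which makes the state
one-dimensional.

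\begin{lemma}\label{l4.3}
There is $\bar y\in C^\infty(\overline I)$ such that, for each $s\in[0,1]$,
some controller of norm at most $C$ gives $y(\tau,x)=\bar y(x_1+s)$ in
$\Omega$.
\end{lemma}

\begin{proof}
Take $u=0$ on $(0,\frac\tau8)$. Then $y(\frac\tau8)\ge-M_0/2$ for some $M_0>0$.
For $\gamma>0$, let
$$Y(\zeta)=\begin{cases}-M_0+M_0e^{\gamma\zeta/k_1},&\zeta<0,\\
-M_0+(M_0+\rho)e^{\gamma\zeta/k_2},&\zeta>0.\end{cases}$$
Since $\beta(Y)'=\gamma(Y+M_0)$, the travelling wave
$Y(x_1-\ell+\gamma(t-\frac\tau8))$ is a weak solution with bounded flux. For
large $\gamma$, it is at most $-M_0/2$ in $\Omega$ at $t=\frac\tau8$, and larger
than $\rho$ for $t\ge\frac\tau4$. We use its flux as controller. By (P1), there
is $t_1\in(\frac\tau4,\frac\tau2)$ with $y(t_1)\ge\rho$ and
$\theta(t_1)\in H^1(\Omega)$.

Extend $\theta(t_1)$ to a nonnegative function in $H^1_0(B)$, where $B$ is a
ball containing $\overline\Omega$. Let it evolve by $f_t=k_2\Delta f$, with
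Dirichlet conditions, until time $\frac{3\tau}4$. The heat equation is null
controllable in any time by an $L^2$ source supported in any nonempty open set
\cite{FI}. So we can then reach $f(\tau)=0$ by a source supported away from
$\overline\Omega$. We have $f\in L^2(t_1,\tau;H^2(B))$, $f\ge0$ for
$t\le\frac{3\tau}4$, and $f$ is bounded on
$[\frac{3\tau}4,\tau]\times\overline\Omega$.

Let $G(t,x)=t^{-1/2}e^{-x^2/(4k_2t)}$. For a large $A$ independent of $s$, the
function $\theta=f+AG(t-t_1,x_1+s)$ is nonnegative on
$(t_1,\tau]\times\overline\Omega$. Hence $y=\rho+\theta/k_2$ continues our
solution, with flux bounded in $L^2$. We take
$\bar y=\rho+AG(\tau-t_1,\cdot)/k_2$.
\end{proof}

The linearized equation will have a coefficient which is merely measurable in
$(t,x)$, so the usual Carleman inequalities do not apply. Time-independent
measurable coefficients are treated in \cite{AE}, and bounded space-time
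potentials in \cite{Zh}. We prove the weak observability estimate that we need
by combining a count of sign changes with Moser's logarithmic estimate
\cite{Mo}.

\begin{lemma}\label{l4.4}
Let $a$ be measurable on $(0,\tau)\times I$, with $k_*/2\le a\le k^*$. Every
weak solution of $\vf_t=(a\vf_x)_x$ with homogeneous Neumann conditions and
$\vf(0)\in L^2(I)$ satisfies
\begin{equation}\label{e4.1}
|\vf(\tau)|_2^2\le C\eta^{-2}\int_0^\tau\vf(t,0)^2dt+\eta^2|\vf(0)|_2^2,
\qquad\forall\eta\in(0,1),
\end{equation}
where $C$ is independent of $a$ and $\eta$.
\end{lemma}

\begin{proof}
By approximation, we may assume that $a$ is smooth, $\vf(0)\in C_0^\infty(I)$
and $|\vf(0)|_2=1$. For $A>0$, let $\mathcal N(t,A)$ be the largest length of an
increasing sequence of points at which $|\vf(t,\cdot)|>A$ and the signs
alternate. By Lemma \ref{l2.4}, such points are joined to $t=0$ by graphs on
which $|\vf|>A$. Graphs of opposite signs cannot meet. So $\mathcal N$ is
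nonincreasing in $t$ as well as in $A$.

We first show that, for $n\ge4$,
\begin{equation}\label{e4.2}
\mathcal N(\tau/2,A)\ge n\quad\mbox{implies}\quad A\le Ce^{-cn^2}.
\end{equation}
Let $\gamma_1<\dots<\gamma_n$ be the graphs and set
$w_i=\gamma_{i+1}-\gamma_{i-1}$ for $1<i<n$. Since $\sum w_i\le2\ell$, there is
$i$ with $\int_0^{\tau/4}w_i\le C/n$. By Jensen's inequality,
$\int_0^{\tau/4}w_i^{-2}\ge cn^2$. Say $\vf>A$ on $\gamma_i$. Let $\psi=\vf^+$
between $\gamma_{i-1}$ and $\gamma_{i+1}$, and $\psi=0$ elsewhere. It vanishes
near these two graphs, so it is a subsolution on $(0,\tau/2]\times\rr$.
Poincar\'e's inequality gives
$\frac d{dt}|\psi|_2^2\le-cw_i^{-2}|\psi|_2^2$. The local maximum estimate for
subsolutions \cite{Mo} then yields
$A\le|\psi(\tau/2)|_\infty\le C|\psi(\tau/4)|_2\le Ce^{-cn^2}$.

Fix $n\ge4$, $m=4n$ and $L\ge3$. For $0\le i,j\le m$, set
$$t_i=\frac\tau2+\frac{i\tau}{2m},\qquad A_j=A_0e^{jL},\qquad
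A_0=C_0\big(e^{-cn^2}+\sqrt n\,\|\vf(\cdot,0)\|_{L^2(0,\tau)}\big).$$
By \eqref{e4.2} and Chebyshev's inequality, we can fix $C_0$ so that
$\mathcal N(t_0,A_0)<n$ and $|\{t;\ |\vf(t,0)|>A_0\}|\le\tau/(4m)$.

Suppose that $|\vf(\tau)|_\infty>A_m$. Then $1\le\mathcal N(t_i,A_j)<n$ for all
$i,j$. Call a pair $(i,j)$, with $i,j<m$, {\it good} if
$\mathcal N(t_i,A_j)=\mathcal N(t_{i+1},A_{j+1})$. Each diagonal
$i-j={\rm const}$ contains fewer than $n$ pairs which are not good, so at least
$m^2/2$ pairs are good. The sets
$$S_{ij}=\{(t,x);\ t_i<t<t_{i+1},\ A_j<|\vf(t,x)|<A_{j+1}\}$$
are disjoint. Hence some good pair has $|S_{ij}|\le\ell\tau/m^2$.

For this pair, take the graphs issued from a longest alternating sequence at
time $t_{i+1}$ and level $A_{j+1}$. Let $\gamma$ be the leftmost one, and say
$\vf>A_{j+1}$ on it. For $t\in[t_i,t_{i+1}]$ we have $\vf\ge-A_j$ to the left of
$\gamma$, since otherwise $\mathcal N(t,A_j)>\mathcal N(t_{i+1},A_{j+1})$.
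Define $\Psi=2A_j+\min\{\vf,A_{j+1}\}$ to the left of $\gamma$, and
$\Psi=2A_j+A_{j+1}$ to its right. Then $\Psi$ is constant near $\gamma$, it is a
supersolution of the Neumann problem, and $A_j\le\Psi\le(2+e^L)A_j$. Testing
with $1/\Psi$ gives
$$\int_{t_i}^{t_{i+1}}\!\!\int_I|(\log\Psi)_x|^2\le CL.$$
On the other hand, $|\vf(t,0)|\le A_j$ for at least half of the times in
$(t_i,t_{i+1})$. At each such time $\vf$ passes from $A_j$ to $A_{j+1}$ to the
left of $\gamma$, and $\log\Psi$ increases meanwhile by at least
$L-\log3\ge L/2$. Consequently
$$\frac{L\tau}{8m}\le\iint_{S_{ij}}|(\log\Psi)_x|\le\frac{C\sqrt L}m.$$
This is false if $L$ is a large enough constant.

For this $L$ we have thus proved
$$|\vf(\tau)|_\infty\le A_m\le
Ce^{Cn}\big(e^{-cn^2}+\|\vf(\cdot,0)\|_{L^2(0,\tau)}\big),
\qquad\forall n\ge4.$$
Taking for $n$ a large multiple of $1+(\log\frac1\eta)^{1/2}$ gives
\eqref{e4.1}.
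\end{proof}

\noindent{\bf Proof of Theorem \ref{t4.1} (continued).} We move the origin of
time to $\tau$ and construct a solution on $(0,3\tau)\times I'$ which starts
from $\bar y$. Apply Proposition \ref{p3.1} with $b=(\ell+2)/\tau$ and
$R=2\ell+3$. For $0\le t\le2\tau$ and $x\in I$, set
$$V(t,x)=W(t,\xi),\qquad\xi=x+1+b(\tau-t).$$
Then $V_t=(F(V_x))_x$. Moreover, $\xi>1$ for $t\le\tau$, and $\xi<-1$ for
$t=2\tau$.

\medskip\noindent$1^\circ$. {\it Joining the wave.} Let
$v_0(x)=\int_0^x(\bar y-\frac\rho2)$ and $z_0=v_0-V(0)$, so that
$|z_0|_2\le e^{CK}$. For $g\in L^2(0,\tau)$, extended by zero to
$(\tau,2\tau)$, let $z=z^g$ solve
\begin{equation}\label{e4.3}
\frac d{dt}\int_Iz\psi+\int_I\big(F(V_x+z_x)-F(V_x)\big)\psi_x=g\,\psi(0),
\quad\forall\psi\in H^1(I),
\end{equation}
with $z(0)=z_0$. Since $F'\ge\vp k_*$, the map $g\mapsto z^g_x$ is continuous
into $L^2$. We write
$$F(E+r)-F(E)=a(E,r)\,r+f(E,r),$$
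where $a$ is continuous in $r$, $k_*/2\le a\le k^*$ and
$|f|\le C{\bf1}_{\{|E|\le2\rho\}}$. For $|E|>2\rho$, we take for $a$ the
difference quotient. It has the stated bounds because at least $\frac35$ of the
segment from $E$ to $E+r$ lies outside $[-\frac\rho2,\frac\rho2]$. For
$|E|\le2\rho$, we take $a=k_1$ for $r\le-1$, $a=k_2$ for $r\ge1$, and
interpolate linearly.

We now use a penalized optimal control problem and a fixed point argument, as
in \cite{FPZ,Ba}. Let $\eta=e^{-K}/(1+|z_0|_2)$ and let $\kappa^2=C\eta^{-2}$ be
the constant in \eqref{e4.1}. For $a(t,x)$ as in Lemma \ref{l4.4}, let $g_a$
minimize
$$\mathcal J(g)=\kappa^{-2}\|g\|^2_{L^2(0,\tau)}+\eta^{-2}|\tilde z(\tau)|_2^2,$$
where $\tilde z$ solves \eqref{e4.3} with $F(V_x+z_x)-F(V_x)$ replaced by
$a\tilde z_x$. The minimizer is characterized by
$g_a=-\kappa^2\vf(\cdot,0)$, where $\vf_t+(a\vf_x)_x=0$ with Neumann conditions
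and $\vf(\tau)=\eta^{-2}\tilde z(\tau)$. By duality and \eqref{e4.1}, with time
reversed,
$$\mathcal J(g_a)=\int_Iz_0\,\vf(0)\le|z_0|_2\,\mathcal J(g_a)^{1/2}.$$
Hence
\begin{equation}\label{e4.4}
\|g_a\|_{L^2(0,\tau)}\le\kappa|z_0|_2\le e^{CK},\qquad
|\tilde z(\tau)|_2\le e^{-K}.
\end{equation}
For fixed $K$, the functions $\vf$ are bounded in
$L^2(0,\tau;H^1(I))\cap W^{1,2}([0,\tau];(H^1(I))')$, uniformly in $a$. By the
Aubin--Lions theorem they are relatively compact in
$L^2(0,\tau;C(\overline I))$. So the $g_a$ lie in a compact subset of
$L^2(0,\tau)$. If $a_n\to a$ in measure, one can pass to the weak limit in the
optimality system, and therefore $g_{a_n}\to g_a$.

It follows that $g\mapsto g_a$, with $a=a(V_x,z^g_x)$, is a continuous map of
$L^2(0,\tau)$ with relatively compact range. By Schauder's theorem it has a
fixed point $g$. For this $g$, the difference $z-\tilde z$ solves the linear
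problem with zero initial datum and right-hand side $-\int_If\psi_x$. By
\eqref{e3.5},
$$|z(\tau)-\tilde z(\tau)|_2\le C\|f(V_x,z_x)\|_{L^2((0,\tau)\times I)}
\le Ce^{-cK}.$$
By monotonicity, $|z(t)|_2$ does not increase on $[\tau,2\tau]$. Thus $v=V+z$
solves $v_t=(F(v_x))_x$ with $v(0)=v_0$, and \eqref{e3.6}, \eqref{e4.4} give
\begin{equation}\label{e4.5}
\big|\big(|v(2\tau)-m_0|-\tfrac{\rho\delta}2\big)^+\big|_2\le Ce^{-cK}.
\end{equation}
Finally, $(F(E+r)-F(E))r\ge\frac12k_*r^2-C$. So the energy estimate for
\eqref{e4.3}, together with \eqref{e3.4} and \eqref{e4.4}, yields
\begin{equation}\label{e4.6}
\|v_x\|_{L^2((0,2\tau)\times I)}\le e^{CK}.
\end{equation}

\medskip\noindent$2^\circ$. {\it Decay between the layers.} We continue $v$ to
$[2\tau,3\tau]$ with $\vartheta:=F(v_x)=0$ at both ends of $I$. This is the
gradient flow in $L^2(I)$ of the convex functional $\Phi(v)=\int_Ij(v_x)$, whose
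minimum value $0$ is attained at the constants. By \cite[Chapter III]{Br}, the
norm $|v_t|_2=|\vartheta_x|_2$ is nonincreasing and
$\frac d{dt}\Phi(v)=-|\vartheta_x|_2^2$. Since $|v(2\tau)-m_0|_2\le C$, the same
theory gives
$$|\vartheta_x(t)|_2\le\frac C{t-2\tau},\qquad
\int_{2\tau}^{3\tau}\Phi(v)\,dt\le C.$$
In particular, \eqref{e4.6} extends to $(0,3\tau)$.

Let $t\ge\frac{7\tau}3$. Then $v(t)\in C^1(\overline I)$ and $|v_x|\le C$. The
integral of a convex function of $v$ does not increase along the flow, so
\eqref{e4.5} holds at time $t$ too. Interpolating with the Lipschitz bound and
using $\delta\ge cK^{-2}$, we get for large $K$
$$|v(t)-m_0|_\infty\le\tfrac{\rho\delta}2+Ce^{-cK}\le\rho\delta.$$
By the mean value theorem, every subinterval of length $4\delta$ contains a
point where $|v_x|\le\frac\rho2$, and hence $|\vartheta|\le C\vp$. Poincar\'e's
inequality on these intervals and \eqref{e3.2} give
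$$\Phi(v)\le C\delta^2|\vartheta_x|_2^2+C\vp
=-C\delta^2\frac d{dt}\Phi(v)+C\vp.$$
Since $\delta\le CK^{-2}$, it follows that
$\Phi(v(\frac{8\tau}3))\le Ce^{-cK^4}+C\vp$. Moreover,
$\frac\tau3|\vartheta_x(3\tau)|_2^2\le\Phi(v(\frac{8\tau}3))$. So, by
\eqref{e3.1},
\begin{equation}\label{e4.7}
|v_x(3\tau)|_\infty\le\tfrac\rho2+Ce^{-cK^4}+C\sqrt\vp.
\end{equation}

\medskip\noindent$3^\circ$. {\it The limit $\vp\to0$.} Set
$y_\vp=\frac\rho2+v_x$ and $\vartheta_\vp=F(v_x)$ on $(0,3\tau)\times I$. Then
$\partial_ty_\vp=\partial_x^2\vartheta_\vp$ and $y_\vp(0)=\bar y$. We multiply
by $\zeta^2\vartheta_\vp$, where $\zeta\in C_0^\infty(I)$ equals $1$ on $I'$.
This is justified, for fixed $\vp$, by difference quotients in $x$. We obtain
$$\|y_\vp\|_{L^\infty(0,3\tau;L^2(I'))}
+\|\vartheta_\vp\|_{L^2(0,3\tau;H^1(I'))}\le e^{CK}.$$
Along a subsequence, $y_\vp\to\hat y$ in $C([0,3\tau];H^{-1}(I'))$ and
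$\vartheta_\vp\to\hat\theta$ weakly in $L^2(0,3\tau;H^1(I'))$. Since
$|\vartheta_\vp-\beta(y_\vp)|\le C\vp$, monotonicity gives
$\hat\theta=\beta(\hat y)$. Thus $\hat y_t=\hat\theta_{xx}$,
$\hat y(0)=\bar y$ and, by \eqref{e4.7},
\begin{equation}\label{e4.8}
-Ce^{-cK^4}\le\hat y(3\tau)\le\rho+Ce^{-cK^4}\quad\mbox{a.e.\ in }I'.
\end{equation}

\medskip\noindent$4^\circ$. {\it Return to $\Omega$.} For $s\in[0,1]$, let
$u_s(t,x)=\hat\theta_x(t,x_1+s)\nu_1(x)$ on $(0,3\tau)\times\Gamma$. By Fubini's
theorem,
$$\int_0^1\|u_s\|^2_{L^2((0,3\tau)\times\Gamma)}ds
\le C\|\hat\theta_x\|^2_{L^2((0,3\tau)\times I')}\le e^{CK}.$$
For a.e.\ $s$, the function $\hat y(t,x_1+s)$ is a weak solution in $\Omega$
with flux $u_s$. Indeed, Green's formula holds for the mollifications of
$\hat y$ and $\hat\theta$ in $x$. By the same use of Fubini's theorem, their
fluxes converge in $L^2$ along a subsequence, for a.e.\ $s$.

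Choose such an $s$ with $\|u_s\|_{L^2}\le e^{CK}$. We apply first the
controller of Lemma \ref{l4.3} for this $s$, and then $u_s$. The total time is
$4\tau=T$. By \eqref{e4.8}, we obtain $\sigma^u_T(\mu)=\Omega$ if $K$ is a large
multiple of $(\log\frac1\mu)^{1/4}$. This proves (i).\hfill$\Box$

\section{The lower bound in one dimension}\label{s5}

\noindent{\bf Proof of Theorem \ref{t4.1}(iii).} By symmetry, let $\theta_0>0$
on $J_0$. Fix open intervals $J'\Subset J''\Subset J\Subset J_0$ with
$|\Omega^*\cap J'|>0$. Let $u$ satisfy $\Omega^*\subset\sigma^u_T(\mu)$. By (P2),
$$|\theta|\le M:=C(1+\|u\|_{L^2(\Sigma)})$$
for $0<t\le T$ and $x$ in a neighbourhood of $\overline J$. We take $M\ge3$. It
suffices to prove
\begin{equation}\label{e5.1}
\log\tfrac1\mu\le C(\log M)^4.
\end{equation}

By Proposition \ref{p2.3}, $\theta(t,\cdot)\ne0$ a.e.\ in $J$ for every $t$.
Since $\int_0^t\theta^-\le Mt$, Lemma \ref{l2.2} with $\eta=1$ shows that
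$y\ge\rho$ near $\overline J$ for a short time. By the strong maximum principle,
$\theta>0$ on $(0,t_*]\times\overline J$ for some $t_*\in(0,T)$, which may
depend on $u$. For $t\in(t_*,T]$, consider the compact sets
$$Z_t^\pm=\{\pm\theta\ge0\}\cap([t_*,t]\times\overline J).$$
We use Lemma \ref{l2.4} in these rectangles. A graph which reaches a lateral
side is continued, for earlier times, outside $\overline J$.

\medskip\noindent$1^\circ$. {\it There is an integer $n\le C(\log M)^2$ such
that each $Z_t^\pm$ has at most $n$ components which meet $[t_*,t]\times J'$.}

At most one component meets the bottom of the rectangle. Take $m$ others which
meet $[t_*,t]\times J'$. By compactness, they are contained in $m$ disjoint
closed and relatively open subsets of $Z_t^\pm$ which avoid the bottom. One of
these subsets, $\mathcal C$, has area at most $S=T|J|/m$. We write the argument
for $Z_t^-$; the other sign is symmetric.

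Apply Lemma \ref{l2.2} on $[t_*,t]\times J$, with $\eta=1$ near $\mathcal C$ and
$\eta=0$ near the bottom and near $Z_t^-\setminus\mathcal C$. Let $x_0\in J'$ be
the abscissa of a point of $\mathcal C$, and let $(t_1,x_0)$ be the earliest
such point. Then $\theta(t_1,x_0)=0$, and $\theta(\cdot,x_0)>0$ just before
$t_1$. If $U$ vanished near $x_0$, part (a) of the lemma would contradict the
strong maximum principle. So part (b) applies, and the function
$f=\eta\theta^-=|\theta|{\bf1}_{\mathcal C}$ satisfies
\begin{equation}\label{e5.2}
\sup_{[t_*,t]\times J''}f\ge c.
\end{equation}

Extended by zero for earlier times, $f$ is a continuous subsolution of a heat
equation. We argue as in the growth lemma of Landis \cite{La}. Let
$d_0={\rm dist}(J'',\partial J)$, $h=C_1\sqrt S$ and
$i_0=\lfloor d_0/h\rfloor$. We may assume $i_0\ge1$, since otherwise $m\le C$.
For $0\le i\le i_0$, let $f_i$ be the maximum of $f$ on the strip
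$\{{\rm dist}(x,J'')\le ih\}$. It is attained on one of the two sides of the
strip. Let $S_i$ be the area of the part of $\mathcal C$ within distance $h$ of
these sides. The $L^1$--$L^\infty$ estimate in a backward parabolic cylinder of
radius $h$ gives
$$f_i\le Ch^{-3}S_if_{i+1}\quad(i<i_0),\qquad\sum_{i<i_0}S_i\le4S.$$
By the inequality of arithmetic and geometric means,
$$f_0\le\big(4Ch^{-3}S/i_0\big)^{i_0}M\le2^{-i_0}M$$
if $C_1$ is large. By \eqref{e5.2}, $i_0\le C\log M$, that is,
$m\le C(\log M)^2$.

\medskip\noindent$2^\circ$. {\it Counting zeros.} Suppose that
$\theta(t,\cdot)$ is positive at a point between two of its zeros. The graph
issued from that point separates them, so they lie in different components of
$Z_t^-$. The same holds with the signs reversed. As the zero set of
$\theta(t,\cdot)$ has empty interior in $J$, it follows that
$\theta(t,\cdot)$ has at most $2n$ zeros in $J'$.

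Call a zero $(t,x)\in(0,T)\times J'$ {\it touching} if $\theta(t,\cdot)$ does
not change sign at $x$. Suppose that $\theta(t,\cdot)>0$ on a neighbourhood of
$[x',x'']$, except at $x\in(x',x'')$. The argument used above at $t=0$ shows
that $\theta>0$ on $(t,t']\times[x',x'']$ for some $t'>t$. Consider the part of
$Z_t^-$ lying between the positive graphs issued from $(t,x')$ and $(t,x'')$. It
is then closed and relatively open in $Z_T^-$. Hence $(t,x)$ is the unique
latest point of its component of $Z_T^-$. Counting both signs, there are at
most $2n$ touching zeros.

Remove from $J'$ their abscissae and the zeros of $\theta(T,\cdot)$. At most
$4n+1$ intervals remain. One of them, $G$, satisfies
\begin{equation}\label{e5.3}
|\Omega^*\cap G|\ge9r,\qquad
r:=\frac{|\Omega^*\cap J'|}{9(4n+1)}\ge\frac c{(\log M)^2}.
\end{equation}
For every $t$, each zero of $\theta(t,\cdot)$ in $G$ is isolated and is a change
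of sign. By \eqref{e5.3}, there are points $x_-<x_0<x_+$ of $G$, at distance
more than $2r$ from one another and from $\partial G$, at which
$|\theta(T,\cdot)|\le k^*\mu$.

If $\theta$ has no zero in $(0,T]\times[x_0-r,x_0+r]$, comparison with the first
Dirichlet eigenfunction gives $k^*\mu\ge\theta(T,x_0)\ge ce^{-C/r^2}$, and
\eqref{e5.1} follows. Otherwise, let $t_0<T$ be the last time at which there is
such a zero. The rest of the proof is symmetric in the two phases, so let
$\theta(T,\cdot)>0$ on $G$. Then $\theta(t_0,\cdot)\ge0$ on $[x_0-r,x_0+r]$, and
so it can vanish only at the endpoints. After a reflection, we may assume that
it vanishes at $x_0+r$.

\medskip\noindent$3^\circ$. {\it The heat behind the last front.} Let
$h=c_1rM^{-1/2}$, where $c_1$ is a constant so small that $h\le r/2$ and
$Mh^2\le\rho r^2/4$. Set $p=x_++h$ and $p'=x_++2r$. For $t\in[t_0,T]$, let $X(t)$
be the first zero of $\theta(t,\cdot)$ in $[x_0,p']$, and $X(t)=p'$ if there is
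none. Since all zeros are changes of sign, $X$ is continuous. Moreover,
$X(t_0)=x_0+r$ and $X(T)=p'$. Let $t_1$ be the last time when $X=p$, and let
$t_2$ be the first later time when $X=p'$. We claim that
\begin{equation}\label{e5.4}
\int_{t_1}^{t_2}\theta(t,p)\,dt\ge\frac\rho2(p'-p)^2\ge\frac{\rho r^2}2.
\end{equation}

Consider the continuous function
$$\mathcal M(t)=\int_p^{X(t)}(x-p)\Big(\rho+\frac{\theta(t,x)}{k_2}\Big)dx
-\int_{t_1}^t\theta(t',p)\,dt'.$$
Fix $t\in(t_1,t_2)$ and $x'\in(X(t),p')$ such that $\theta(t,\cdot)<0$ on
$(X(t),x']$. For $t'>t$ close to $t$, we have $\theta<0$ near the segment
$[t,t']\times\{x'\}$. We also have $\theta\le0$ between the curve $X$ and this
segment. Otherwise, at some time there would be a negative value to the left of
a positive one in $(x_0,x')$. Consider the graphs issued from these two points
in $[t,t']\times[x_0,x']$. They cannot cross, the negative one cannot reach
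$x=x_0$, and the positive one cannot reach $x=x'$. So both would reach time $t$
in the same order, which contradicts the sign pattern at that time.

Now apply \eqref{e2.2} to $y^+$ on $[t,t']$. As test function we take $(x-p)^+$,
mollified at $p$ and cut off near $x'$. This gives
$\mathcal M(t')\le\mathcal M(t)$. A continuous function with this property at
each $t\in(t_1,t_2)$ is nonincreasing on $[t_1,t_2]$. Hence
$\mathcal M(t_2)\le\mathcal M(t_1)=0$, which proves \eqref{e5.4}.

\medskip\noindent$4^\circ$. {\it Conclusion.} On $(t_1,T]\times[p-r,p]$, the
function $\theta$ is a positive solution of the heat equation. By \eqref{e5.4}
and the choice of $h$,
$$\int_{t_1}^{T-h^2}\theta(t,p)\,dt\ge\frac{\rho r^2}4.$$
Let $P(s)$ be the Poisson kernel of this equation on an interval of length $r$,
associated with one endpoint and evaluated at distance $h\le r/2$ from it. It
satisfies the classical bound
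$$P(s)\ge c\,h\,s^{-3/2}\exp(-Ch^2/s-Cs/r^2).$$
This follows from the method of images when $s/r^2$ is small, and from
comparison with the first eigenfunction afterwards. Since $x_+=p-h$, we get
$$k^*\mu\ge\theta(T,x_+)\ge\int_{t_1}^{T-h^2}P(T-t)\,\theta(t,p)\,dt
\ge c\,r^3M^{-1/2}e^{-C/r^2}.$$
By \eqref{e5.3}, this gives \eqref{e5.1}, and Theorem \ref{t4.1} is
proved.\hfill$\Box$

\begin{remark}
The two bounds reflect the same mechanism. In dimension one, a controller of
norm $M$ can send at most about $(\log M)^2$ fronts into the interior, and the
wave of Section \ref{s3} spaces that many fronts evenly. For $d\ge2$, the
separation arguments of this section are not available. Theorem
\ref{t4.1}(ii) then shows only that the cost is unbounded, and we do not know
its exact order. Our construction also uses the whole boundary; we have not
treated controllers acting on a part of $\Gamma$.
\end{remark}

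\end{document}
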